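# Computing Bayesian Nash Equilibria While Beliefs Are Being Learned: Optimal Rates for Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver for a Bayesian game may have to run while the belief about the players' types is still being learned. Bayesian-CFR (Zhang, Imani and Lan, 2024) does so by alternating game traversals with posterior updates, and comes with a regret bound of order $T^{-1/2}$. We determine how close any such algorithm can come to an equilibrium of the game defined by the final posterior. We consider two-player zero-sum games with finitely many types and $T$ public observations that are i.i.d. given the types. Each observation allows one gradient evaluation per type profile. Rates are worst-case over games and likelihoods, up to factors polynomial in the number of types and polylogarithmic in $T$ and the number of pure strategies.

First, if the two players' types and the evidence about them are independent, we give an algorithm with expected exploitability $T^{-3/5}$. Second, without independence, re-solving at a recent posterior gives $T^{-3/8}$. Finally, we prove that both exponents are optimal, even for randomized algorithms on normal-form games with polylogarithmically many types.

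## 1 Introduction

In a Bayesian game [1], payoffs depend on types that not every player observes, and an equilibrium is defined relative to a belief about those types. When the belief is estimated from data, each observation changes the game to be solved.

For a fixed belief, the cost of solving a zero-sum game is well understood. After $T$ gradient evaluations, Counterfactual Regret Minimization (CFR) [2] has error of order $T^{-1/2}$, and mirror prox [3] has error of order $T^{-1}$. Karmarkar, O'Carroll and Sidford [4] reach $T^{-3/2}$ in matrix games. This is optimal up to logarithms for deterministic algorithms [5] and for randomized ones [6]. For changing games, [7, 8] bound equilibrium gaps through measures of variation of the payoffs and equilibria. Tao and Xu [9] study the statistical convergence of equilibria as a type distribution is learned. None of these works determines the computational cost of keeping up with a posterior.

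Zhang, Imani and Lan [10] argue that waiting for the posterior is inefficient, and their Bayesian-CFR interleaves the two tasks. Their $T^{-1/2}$ bound weights each round by the posterior of that round, and they treat this as equivalent to weighting by the final posterior. The two are not equivalent uniformly in the likelihood (Example 2.1). This leaves open what the best interleaved algorithm can achieve.

In this paper, we answer that question for two-player zero-sum games with public, conditionally i.i.d. observations. The table gives the optimal worst-case expected exploitability, up to factors polynomial in the number of types and polylogarithmic in $T$ and the number of pure strategies.

| Belief | Optimal rate | Reference |
|---|---|---|
| Fixed in advance | $T^{-3/2}$ | [4, 5, 6] |
| Learned, with independent types and evidence | $T^{-3/5}$ | Theorems 3.6 and 4.3 |
| Learned, in general | $T^{-3/8}$ | Theorems 3.2 and 4.3 |

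Thus the exponent $1/2$ of [10] can be beaten in one case and is unattainable in the other. The first conclusion may be unexpected, because the last observation alone can move the posterior by $T^{-1/2}$.

Running the best known solver on a recent posterior gives the bound $T^{-3/8}$. To do better under independence, we solve the game at a few adaptively chosen beliefs and interpolate. The error is then a second difference of the value function, which we show is small along a posterior process. For the lower bounds, we build games in which the last observations select one of many hard subgames, and earlier work on that subgame is useless.

All bounds count gradient evaluations by a central solver, not arithmetic operations. As is usual for minimax bounds, the hard games and likelihoods depend on $T$.

## 2 Background

### 2.1 Zero-Sum Bayesian Games

Let $\Theta$ be a set of $K\ge2$ states, or type profiles. In state $\theta$, player $i$ observes her type $\tau_i(\theta)$. Players 1 and 2 have polytopes $X$ and $Y$, each with at most $N$ vertices. These are simplices in a normal-form game. In an extensive-form game with perfect recall they are sequence-form polytopes, and $\ln N\le|\mathcal I|\ln|A|$ for $|\mathcal I|$ information sets with $|A|$ actions each.

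Player 2 pays player 1 the amount $x^\top A_\theta y$, which lies in $[0,1]$ on $X\times Y$. A strategy assigns a point of the player's polytope to each of her types. For a belief $\pi$ on $\Theta$, put

$$u(x,y;\pi)=\sum_\theta\pi(\theta)\,x_{\tau_1(\theta)}^\top A_\theta\,y_{\tau_2(\theta)},\qquad \operatorname{expl}(x,y;\pi)=\max_{x'}u(x',y;\pi)-\min_{y'}u(x,y';\pi).$$

A profile with **exploitability** $\operatorname{expl}\le\varepsilon$ is an ex ante $\varepsilon$-Bayesian Nash equilibrium. We write $\operatorname{val}(\pi)$ for the value of the game.

### 2.2 Solving While Learning

A state $\theta$ is drawn from a prior $\pi_0$. The observations $O_1,\dots,O_T$ are i.i.d. given $\theta$, and $\pi_t$ is the posterior after $t$ of them. The algorithm knows the whole model except the matrices $A_\theta$, and it does not see $\theta$.

In **iteration** $t$, the algorithm sees $O_t$. Then, for every state $\theta$, it makes one **two-sided query**: it chooses real vectors $x,y$ and receives $A_\theta y$ and $A_\theta^\top x$. These products determine the counterfactual values of a CFR traversal. After iteration $T$, it outputs a profile $(x,y)$. Its **error** is $\mathbb E\operatorname{expl}(x,y;\pi_T)$.

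**Example 2.1 (averaging fails).** Let $\theta=\pm1$ be uniform and unobserved, let $T$ be even, and let $O_t\sim\mathcal N(\theta/\sqrt T,1)$. Player 1 earns 1 for guessing $\theta$, and player 2 has a single action. Put $S_t=T^{-1/2}\sum_{r\le t}O_r$. The exploitability is $|\tanh S_T|$ times the probability of guessing against the sign of $S_T$.

Suppose the output is the uniform average of $T$ iterates, as in CFR. By time $T/2$, one guess is certain to receive weight at least $1/4$. With probability bounded below, $|S_{T/2}|\le1$, $|S_T|\ge1$, and $S_T$ has the sign opposite to that guess. So the error is $\Omega(1)$.

Our algorithms use a deterministic **solver** that, for any given belief, reaches exploitability $\delta$ within $Q(\delta)\ge1$ iterations. We write $\tilde O$ to hide factors polynomial in $K$, $\ln N$, $\ln T$ and $\ln(1/\delta)$.

Theorem 1.1 of [4] gives a deterministic algorithm that solves any $m\times n$ matrix game with entries in $[-1,1]$ to gap $\delta$, using $\delta^{-2/3}\operatorname{polylog}(m,n,1/\delta)$ two-sided queries. Apply it to the matrix indexed by maps from types to vertices. This matrix has at most $N^K$ rows and columns, and one iteration simulates one query to it. Hence we may take

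$$Q(\delta)=\tilde O(\delta^{-2/3}).\tag{1}$$

## 3 Upper Bounds

Both algorithms work only during the last $W$ iterations, starting from the posterior at time $s=T-W$. All proofs are collected in the appendix.

### 3.1 The Value of Late Observations

**Lemma 3.1.** Let $p_t$ be the posterior on $k$ states from conditionally i.i.d. observations. Let $1\le W\le T/2$ and $s=T-W$. Then:

(a) $\mathbb E\|p_T-p_s\|_1^2\le4W\ln k/T$.

(b) $\mathbb Ef(p_T)-\mathbb Ef(p_s)\le(8\ln k+2)W/T$ for every convex $f:\mathbb R^k\to\mathbb R$ with subgradients in $[-1,1]^k$.

Part (a) is the usual entropy bound. Part (b) is a Bayesian form of Mammen's theorem on the information in additional observations [11]. We include short proofs of both.

**Theorem 3.2.** In every game of Section 2, running the solver on a recent posterior gives error at most $\delta+2\sqrt{Q(\delta)\ln K/T}$. With (1) and $\delta=T^{-3/8}$, the error is $\tilde O(T^{-3/8})$.

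This method pays for the whole displacement of the belief, which has order $\sqrt{W/T}$. We next show how to pay only $W/T$.

### 3.2 Interpolating Between Solved Games

**Assumption 3.3 (independence).** We have $\Theta=\Theta_1\times\Theta_2$, $\tau_i(\theta)=\theta_i$ and $O_t=(O_t^1,O_t^2)$. The collection $(\theta_1,O^1_1,\dots,O^1_T)$ is independent of $(\theta_2,O^2_1,\dots,O^2_T)$.

This includes the case in which one player knows the state and the other does not. Under the assumption, $\pi_t=q_t\otimes p_t$ for independent posterior processes $q_t$ and $p_t$.

Fix a belief $q$ on $\Theta_1$, and let $k=|\Theta_2|$. For $l\in\Theta_2$ and $y\in Y$, put $u_l(x,y)=\sum_iq(i)\,x_i^\top A_{(i,l)}y$. Define

$$\mathcal A=\Big\{a\in\mathbb R^k:\ \text{some }x\text{ has }-1\le a_l\le\min_{y\in Y}u_l(x,y)\text{ for all }l\Big\},$$

$$V(w)=\max_{a\in\mathcal A}\langle w,a\rangle,\qquad D_p(z)=V(p+z)+V(p-z)-2V(p)\ge0.\tag{2}$$

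The set $\mathcal A$ is convex and compact, and $[-1,0]^k\subseteq\mathcal A\subseteq[-1,1]^k$. For a belief $p$, we have $V(p)=\operatorname{val}(q\otimes p)$. Player 2's share of the exploitability is

$$\operatorname{exc}(y;q,p)=\max_xu(x,y;q\otimes p)-\operatorname{val}(q\otimes p).$$

**Lemma 3.4 (interpolation).** Let $0<\delta\le1/2$, $\lambda=\log_2(2/\delta)$ and $C=14k\sqrt\lambda$. Given $q$ and $p$, there is a preprocessing step that uses $O(k^2\lambda^2Q(\delta/2))$ iterations and has the following property. For every belief $p+z$, one can compute, with no further queries, a strategy $y$ such that

$$\operatorname{exc}(y;q,p+z)\le4\delta+6D_p(Cz)+4k^2\|z\|_1^2.$$

The strategies are combined by the splitting construction of Aumann and Maschler [12]. The beliefs to be solved are chosen by a variant of ellipsoidal rounding [13].

Rounding stretches the increment $z$ by the factor $C$. The points $p\pm Cz$ may lie beyond kinks of $V$ that $p+z$ never reaches, so Lemma 3.1(b) cannot be applied directly to $V$. The next lemma shows that the stretch is cheap on average.

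**Lemma 3.5 (stretched second differences).** In the setting of Lemma 3.1, let $\mathcal A\subseteq[-1,1]^k$ be any fixed convex body, and define $D$ by (2). For every $C\ge1$,

$$\mathbb E\,D_{p_s}\big(C(p_T-p_s)\big)=O\big(k^2C^2\ln(2k)\ln(2CT)\,W/T\big).$$

The proof smooths $V$ at all dyadic scales with the log-Laplace transform of $\mathcal A$, the function behind the entropic barrier [14].

**Theorem 3.6.** Under Assumption 3.3, for every $\delta\in[1/T,1/2]$ there is a deterministic algorithm with error at most

$$16\delta+O\big(K^6\ln^5T\cdot Q(\delta/2)/T\big).$$

With (1) and $\delta=T^{-3/5}$, the error is $\tilde O(T^{-3/5})$.

The theorem needs no smoothness of the value and no uniqueness of equilibria. It also works with any solver. With CFR as the solver, for example, it improves the rate $T^{-1/4}$ of Theorem 3.2 to $T^{-1/3}$.

## 4 Lower Bounds

### 4.1 Subgames That Cannot Be Solved in Advance

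Set $\kappa=1/100$. We say that $z$ **solves** an $n\times n$ matrix $G$ if $\|Gz-e_1\|_2\le\kappa/\sqrt n$. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries.

**Lemma 4.1.** For all large $n$, an algorithm that makes at most $n/5$ two-sided queries to an $n\times n$ Gaussian matrix solves it with probability at most $11\kappa$.

This is a distributional version of the linear-system bound of Wu and Fang [6]. Its proof uses their Gaussian core argument, which builds on Braverman et al. [15].

Placing many such matrices on a block diagonal does not make them harder, since one query then serves every block. A little noise in all entries prevents this.

**Lemma 4.2.** Let $\Gamma=\operatorname{diag}(G_1,G_2,\dots)$ consist of finitely many independent $n\times n$ Gaussian blocks, with $n$ large. Let $M=\Gamma+\nu\Xi$, where $\nu>0$ and $\Xi$ is an independent Gaussian matrix. Let $(\xi_1,\xi_2)$ be independent of $(\Gamma,\Xi)$. Let $j=j(\xi_1,\xi_2)$ be a block index or the symbol $\bot$, and suppose that $\Pr(j=i\mid\xi_1)\le\gamma$ for every block $i$.

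An algorithm sees $\xi_1$ and makes at most $r$ two-sided queries to $M$. It then sees $\xi_2$, makes at most $n/5$ more, and outputs $z$. Then

$$\Pr(j\ne\bot\text{ and }z\text{ solves }G_j)\le11\kappa+\nu^{-1}\sqrt{\gamma r\,\mathbb E\|\Gamma\|_{\rm op}^2}.$$

### 4.2 Both Exponents Are Optimal

**Theorem 4.3.** There are absolute constants $c>0$ and $T_0$ with the following property. Let $T\ge T_0$, and let $d$ be an integer with $50\le d\le\ln T$. In each case below, every randomized algorithm has at least the stated error on some normal-form game with at most $T^{2d}$ actions per player, a uniform prior and Gaussian observations.

(i) There are $2d$ states. Player 2 observes the state and player 1 does not, so Assumption 3.3 holds. The error is at least $c\,T^{-3/5-10/d}/\ln^5T$.

(ii) There are $2d$ states, and neither player has private information. The error is at least $c\,T^{-3/8-5/d}/\ln^5T$.

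(iii) The state is a pair $(\theta_1,\theta_2)\in\mathbb Z_{2d}^2$, and player $i$ observes $\theta_i$. Payoffs and observations depend on $\theta_1+\theta_2$. The error is at least $c\,T^{-3/8-5/d}/\ln^5T$.

The exponents arise as follows. Divide the beliefs into cells of width $h\approx\sqrt{W/T}$, so that the final cell is unpredictable at time $T-W$. Player 1 must name that cell and solve a subgame attached to it. With $W$ iterations left, the subgame costs her about $W^{-3/2}$. Naming a wrong cell costs about $h^2$ in case (i), and about $h$ in the other cases. Balancing these costs gives $W=T^{2/5}$ and $W=T^{1/4}$, respectively.

Taking $d=\lfloor\ln T\rfloor$ and using Theorems 3.2 and 3.6 gives the following.

**Corollary 4.4.** Consider the games of Section 2 with $K\le4\ln^2T$ and $\ln N\le2\ln^2T$. Up to factors polylogarithmic in $T$, the minimax error is $T^{-3/5}$ under Assumption 3.3 and $T^{-3/8}$ without it.

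Taking $d=50$ in (ii) gives error $\Omega(T^{-0.475}/\ln^5T)$. So, already with 100 states, a general guarantee of order $T^{-1/2}$ must carry a factor polynomial in the number of actions. Case (iii) shows that an independent prior is not enough for Theorem 3.6, because the evidence can correlate the types.

## 5 Conclusion

We determined the optimal exponents for solving a zero-sum Bayesian game with one iteration per conditionally i.i.d. observation. With independent types and evidence, equilibria at nearby beliefs can be interpolated, and the exponent is $3/5$. In general, it is $3/8$, and discarding all earlier work and re-solving is optimal up to the factors hidden in $\tilde O$. The exact exponents for a fixed number of types remain open, as does the best dependence on $K$.

## Appendix A. Proof of Lemma 3.1 and Theorem 3.2

**Proof of Lemma 3.1.** Fix $t$ and write $p=p_t$. Let $p^i$ be the posterior given $O_{-i}$, the first $t$ observations with $O_i$ left out. Put $L_i=\mathrm{KL}(p\|p^i)$ and $L=\sum_iL_i$. Conditional independence gives

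$$\mathbb EL_i=I(\theta;O_i\mid O_{-i})\le I(\theta;O_i\mid O_1,\dots,O_{i-1}).$$

By the chain rule, $\mathbb EL\le\ln k$. By symmetry, $I(\theta;O_t\mid O_1,\dots,O_{t-1})\le(\ln k)/t$. Summing over $s<t\le T$ gives $\mathbb E\,\mathrm{KL}(p_T\|p_s)\le2W\ln k/T$. Pinsker's inequality now proves (a).

For (b), use symmetry and a subgradient of $f$ at $p$:

$$t\big(\mathbb Ef(p_t)-\mathbb Ef(p_{t-1})\big)=\mathbb E\sum_i\big(f(p)-f(p^i)\big)\le\mathbb E\Big\|\sum_i(p-p^i)\Big\|_1.$$

Coordinatewise, $p-p^i=p\ln(p/p^i)-r_i$, where $r_i\ge0$ and $\|r_i\|_1=L_i$. By Bayes' rule, $\sum_i\ln(p/p^i)-\ln(p/p_0)$ is constant on the support of $p$. Averaging under $p$ shows that the constant is $L-L_0$, where $L_0=\mathrm{KL}(p\|p_0)$. Since $p\ln(p_0/p)\le p_0/e$, we also have $\|p\ln(p/p_0)\|_1\le L_0+1$. Therefore

$$\Big\|\sum_i(p-p^i)\Big\|_1\le(L_0+1)+|L-L_0|+L.$$

As $\mathbb EL_0\le\ln k$, the expectation is at most $4\ln k+1$. Divide by $t$ and sum over $s<t\le T$. ∎

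**Proof of Theorem 3.2.** Let $W=Q(\delta)$. If $W>T/2$, the bound exceeds 1. Otherwise, run the solver on $\pi_s$ during the last $W$ iterations. Payoffs lie in $[0,1]$, so exploitability is 1-Lipschitz in the belief for $\|\cdot\|_1$. Apply Lemma 3.1(a). ∎

## Appendix B. Proof of Lemma 3.4

**Probes.** Let $w\in\mathbb R^k$ with $\|w\|_1\le2$, and write $w=w^+-w^-$ for its positive and negative parts. Note that $V(w)=V(w^+)+\|w^-\|_1$.

To *probe* $w$, run the solver with accuracy $\delta/2$ on $q\otimes(w^+/\|w^+\|_1)$, or on any belief if $w^+=0$. Call the result $(x,y(w))$. With one more iteration, compute $a(w)\in\mathcal A$, defined by $a_l(w)=\min_yu_l(x,y)$ if $w_l>0$ and $a_l(w)=-1$ otherwise. Then

$$\langle w,a(w)\rangle\ge V(w)-\delta,\qquad\max_{x'}\sum_lw_l^+\,u_l(x',y_l(w))\le V(w)+\delta.\tag{3}$$

**Preprocessing.** Use the scales $\eta=\delta,2\delta,4\delta,\dots$, up to the first that is at least 1. At each scale, start with $H=kI$ and repeat these steps.

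1. Choose a basis $b_1,\dots,b_k$ that is orthonormal for the inner product given by $H$.
2. Probe the $2k$ points $p\pm b_i$. Put $g_i=a(p+b_i)-a(p-b_i)$ and $\omega_i=\langle g_i,b_i\rangle$.
3. If every $\omega_i\le\eta$, store $P_\eta=\operatorname{conv}\{p\pm b_i\}$ and end this scale.
4. Otherwise, pick $i$ with $\omega_i>\eta$ and add $g_ig_i^\top/\omega_i^2$ to $H$.

Since $H\succeq kI$, we have $\|b_i\|_1\le1$, so all probes are allowed.

**Cost.** By Cauchy–Schwarz, $g_i^\top H^{-1}g_i\ge\omega_i^2$, so each update at least doubles $\det H$. It adds at most $4k/\delta^2$ to the trace. After $r$ updates, the AM–GM inequality for the eigenvalues gives $2^{r/k}\le1+4r/(k\delta^2)$. Since $1+4t\le8\cdot2^{t/2}$ for $t\ge0$, this forces $r\le6k\lambda$. There are at most $\lambda+1$ scales, hence $O(k^2\lambda^2)$ probes.

**Coverage.** Consider one pair of probes. Drop the index $i$ and write $a^\pm=a(p\pm b)$. By (3),

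$$\langle p,a^++a^-\rangle+\omega\ge2V(p)+D_p(b)-2\delta.\tag{4}$$

Since $\langle p,a^\pm\rangle\le V(p)$, the final basis at scale $\eta$ satisfies $D_p(b_i)\le3\eta$. Inequality (4) also gives, for every $v$,

$$D_p(v)\ge\langle p,a^++a^-\rangle+|\langle g,v\rangle|-2V(p)\ge|\langle g,v\rangle|-\omega-2\delta.$$

Suppose that $D_p(Cz)\le\eta$ and $\|z\|_1\le1/(2k)$. Every update has $\omega>\eta\ge\delta$, so it has $|\langle g,z\rangle|\le4\omega/C$. The final matrix therefore satisfies

$$z^\top Hz\le\frac1{4k}+\frac{16\cdot6k\lambda}{C^2}\le\frac1k.$$

The coordinates of $z$ in the final basis then have $\ell_1$ norm at most 1. Thus $p+z\in P_\eta$.

**Interpolation.** Given $z$, take the least scale $\eta$ with $p+z\in P_\eta$. If there is none, output any strategy. Write $p+z=\sum_j\alpha_jw^j$ as a convex combination of the vertices of $P_\eta$. Let $y_l$ be the average of the points $y_l(w^j)$ with weights proportional to $\alpha_j(w^j_l)^+$, chosen arbitrarily if all weights vanish.

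These weights sum to at least $(p+z)_l$, and payoffs are nonnegative. So (3) gives

$$\max_xu\big(x,y;q\otimes(p+z)\big)\le\sum_j\alpha_jV(w^j)+\delta.$$

Let $a^*$ attain $V(p)$. The function $\phi(w)=V(w)-\langle w,a^*\rangle$ is nonnegative, and $\phi(p+b_i)+\phi(p-b_i)=D_p(b_i)\le3\eta$. Hence

$$\sum_j\alpha_jV(w^j)\le\langle p+z,a^*\rangle+3\eta\le V(p+z)+3\eta,$$

and so $\operatorname{exc}(y;q,p+z)\le3\eta+\delta$.

If $\|z\|_1\le1/(2k)$ and $D_p(Cz)\le1$, coverage shows that $\eta$ exists and that $\eta\le\delta+2D_p(Cz)$. This gives the claimed bound. In the remaining cases the claimed bound exceeds 1. ∎

## Appendix C. Proof of Lemma 3.5 and Theorem 3.6

**Proof of Lemma 3.5.** For $\eta>0$, define the convex function

$$\Psi_\eta(p)=\eta\ln\int_{\mathcal A}e^{\langle p,a\rangle/\eta}\,da.$$

Let $\mu$ be the probability measure on $\mathcal A$ with density proportional to the integrand. Its mean $\bar a\in[-1,1]^k$ equals $\nabla\Psi_\eta(p)$. Put $Z(a)=\langle z,a-\bar a\rangle/\eta$ and $\psi(t)=e^t-1-t$. Then

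$$B_\eta(p,z):=\Psi_\eta(p+z)-\Psi_\eta(p)-\langle\bar a,z\rangle=\eta\ln\big(1+\mathbb E_\mu\psi(Z)\big)\ge0.$$

Since $p_t$ is a martingale, Lemma 3.1(b) gives

$$\mathbb EB_\eta(p_s,p_T-p_s)\le(8\ln k+2)W/T.\tag{5}$$

We now bound $D_p(Cz)$ pointwise, for $\|z\|_1\le2$. Let $a_\pm$ attain $V(p\pm Cz)$, and put $\omega=C\langle z,a_+-a_-\rangle\le4C$. Then

$$0\le D_p(Cz)=\omega-\big(V(p)-\langle p,a_+\rangle\big)-\big(V(p)-\langle p,a_-\rangle\big).$$

Both brackets are nonnegative. So $D_p(Cz)\le\omega$ and $\langle p,a_\pm\rangle\ge V(p)-\omega$.

Suppose $\omega>1/T$, and let $\eta$ be the power of two in $[\omega,2\omega)$. Then $Z(a_+)-Z(a_-)>1/(2C)$. Hence some $b\in\{a_+,a_-\}$ has $|Z(b)|\ge1/(4C)$.

Let $\alpha=1/(k+1)$ and $\Phi(a)=(1-\alpha)a+\alpha b$. This map sends $\mathcal A$ into itself and has Jacobian $(1-\alpha)^k\ge1/e$. It also satisfies $\langle p,\Phi(a)\rangle\ge\langle p,a\rangle-\eta$. A change of variables therefore gives $\mathbb E_\mu F\ge e^{-2}\,\mathbb E_\mu[F\circ\Phi]$ for all $F\ge0$.

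The function $Z$ is affine with mean zero, so $\mathbb E_\mu[Z\circ\Phi]=\alpha Z(b)$. By Jensen's inequality and the bound $\psi(t)\ge\min(t^2,1)/3$,

$$\mathbb E_\mu\psi(Z)\ge e^{-2}\psi\big(\alpha Z(b)\big)\ge\frac{\alpha^2}{48e^2C^2}.$$

Thus $B_\eta(p,z)\ge\eta\alpha^2/(96e^2C^2)$. Whatever the value of $\omega$, we obtain

$$D_p(Cz)\le\frac1T+96e^2(k+1)^2C^2\sum_\eta B_\eta(p,z),$$

where $\eta$ ranges over the $O(\ln(2CT))$ powers of two in $(1/T,8C)$. Take expectations and use (5). ∎

**Proof of Theorem 3.6.** Lemma 3.4 also applies with the players exchanged and the payoff replaced by $1-u$. Let $W=O(K^2\lambda^2Q(\delta/2))$, with $W\ge K$, bound the cost of preprocessing for both players. If $W>T/2$, the theorem is trivial. Otherwise, run both preprocessing steps at $(q_s,p_s)$ during the last $W$ iterations. Output player 2's strategy $y$ for $(q_s,p_T)$ and player 1's strategy $x$ for $(q_T,p_s)$.

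We must account for $y$ having been computed at $q_s$ instead of $q_T$. Let $\tilde{\mathcal A},\tilde V,\tilde D$ be the objects of Section 3.2 with the players exchanged and $p_T$ held fixed. The vector with entries

$$\tilde a_i=\min_{x'\in X}\sum_lp_T(l)\big(1-x'^\top A_{(i,l)}y_l\big)$$

lies in $\tilde{\mathcal A}$. So $\phi(w)=\tilde V(w)-\langle w,\tilde a\rangle$ is nonnegative everywhere. At a belief $w$ it equals $\operatorname{exc}(y;w,p_T)$. With $v=q_T-q_s$,

$$\phi(q_T)\le\phi(q_s+v)+\phi(q_s-v)=2\phi(q_s)+\tilde D_{q_s}(v).$$

With $z=p_T-p_s$, Lemma 3.4 now gives

$$\operatorname{exc}(y;q_T,p_T)\le8\delta+12D_{p_s}(Cz)+8K^2\|z\|_1^2+\tilde D_{q_s}(v).$$

The body defining $D$ depends only on $q_s$, which is independent of the process $(p_t)$. The body defining $\tilde D$ depends only on $p_T$, which is independent of $(q_t)$. So Lemma 3.5 applies to each term after conditioning on its body. Lemma 3.1(a) bounds the quadratic term.

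Since $K\le T$ and $\lambda=O(\ln T)$, the expectation is at most $8\delta+O(K^4\ln^3T\cdot W/T)$. The same bound holds for player 1's share. The two shares sum to the exploitability. ∎

## Appendix D. Proof of Lemmas 4.1 and 4.2

We use two known facts.

**Gaussian conditioning** (see [6, Lemma 5.1]). Let $M=B+\nu\Xi$, with $B$ fixed and $\Xi$ Gaussian. After adaptive queries, let $U$ and $U'$ be the spans of the right and left query vectors. Let $P$ and $P'$ project onto $U^\perp$ and $U'^\perp$. The transcript determines $M_0=M-P'MP$. Given the transcript, $M$ has the law of $M_0+P'(B+\nu\Xi')P$ for a fresh Gaussian matrix $\Xi'$.

**The least singular value** [16]. For an $m\times m$ Gaussian matrix and fixed $t>0$, we have $\Pr(\sqrt m\,\sigma_{\min}\le t)\to1-e^{-t-t^2/2}$ as $m\to\infty$.

**Proof of Lemma 4.1.** After the algorithm outputs $z$, add the right query $z$. For every left query $w$, also add the right query $G^\top w$. Now $G^\top U'\subseteq U$ and $m:=\dim U^\perp\ge n/2$. Given the transcript, $G$ acts as a standard Gaussian map from $U^\perp$ to $U'^\perp$.

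Almost surely $G$ is invertible. The known subspace $S=G\big(U\cap(G^\top U')^\perp\big)$ lies in $U'^\perp$ and has dimension $\dim U-\dim U'$. Its orthogonal complement in $U'^\perp$ therefore has dimension $m$. Let $G'$ be $G|_{U^\perp}$ followed by projection onto that complement. Given the transcript, $G'$ is an $m\times m$ Gaussian matrix.

For each $v\in U^\perp$, there is $v'\in U$ with $G(v-v')=G'v$, and $\|v-v'\|_2\ge\|v\|_2$. Hence $\sigma_{\min}(G)\le\sigma_{\min}(G')$.

Let $t=\kappa^2/2$ and $F=\{\sqrt n\,\sigma_{\min}(G)\le t\}$. For large $n$, we get $\Pr(F\mid\text{transcript})\ge t/2$ and $\Pr(F)\le2t$.

Let $E$ be the event that $z$ solves $G$ and $\|z\|_2\le2/\kappa$. The transcript determines $E$. On $E\cap F$, the unit left singular vector $w$ for $\sigma_{\min}(G)$ satisfies

$$|w_1|\le|w^\top Gz|+\kappa/\sqrt n\le2\kappa/\sqrt n.$$

Unconditionally, $w$ is uniform on the sphere up to sign, and independent of the singular values. So $\Pr(|w_1|\le2\kappa/\sqrt n\mid F)\le2\kappa$. It follows that $\Pr(E)\cdot t/2\le2t\cdot2\kappa$, that is, $\Pr(E)\le8\kappa$.

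Finally, if $z$ solves $G$ and $\|z\|_2>2/\kappa$, then $\|G^{-1}e_1\|_2>1/\kappa$ or $\sqrt n\,\sigma_{\min}(G)\le\kappa$. The second event has probability at most $2\kappa$. The number $1/\|G^{-1}e_1\|_2$ is the distance from the first row to the span of the others, which has the law of $|\mathcal N(0,1)|$. So

$$\Pr\big(\|G^{-1}e_1\|_2>1/\kappa\big)\le\kappa.\tag{6}$$

The total is $11\kappa$. ∎

**Proof of Lemma 4.2.** Include the algorithm's random seed in $\xi_1$. Let $\Gamma_j$ be $\Gamma$ with all blocks except the $j$-th set to zero, and let $\Gamma_\bot=0$.

Consider a modified experiment. The first phase is answered by $M-\Gamma_j$. The second is answered by $M-\Gamma_j+P'\Gamma_jP$, where $P,P'$ are the projections at the end of the first phase.

In this experiment, condition on $(\xi_1,\xi_2)$ with $j\ne\bot$, on $\Xi$, and on the other blocks. The first phase is then fixed, and $G_j$ is still Gaussian. Each later query can be answered with one two-sided query to $G_j$. By Lemma 4.1, the success probability is at most $11\kappa$.

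We compare the two experiments. Given $\xi_1,\xi_2,\Gamma$ and the first-phase transcript, the second-phase matrix has the law of $M_0+P'(\Gamma+\nu\Xi')P$ in both. So it suffices to compare the joint laws of $\xi_1,\xi_2,\Gamma$ and that transcript.

Split each query into its right and left parts. We may assume that each query vector is zero, or a unit vector orthogonal to the earlier ones on its side. For a right query $v$, the unknown part of the answer is Gaussian with covariance $\nu^2P'$, for the current $P'$. Its means in the two experiments differ by $P'\Gamma_jv$. Left queries are symmetric. By the chain rule,

$$\mathrm{KL}(\text{original}\,\|\,\text{modified})\le\frac1{2\nu^2}\,\mathbb E\Big[\sum_v\|\Gamma_jv\|_2^2+\sum_w\|\Gamma_j^\top w\|_2^2\Big],$$

where the sums run over first-phase queries and the expectation is in the original experiment.

In that experiment, these queries are functions of $(\xi_1,\Gamma,\Xi)$. Averaging over $\xi_2$ bounds $\|\Gamma_jv\|_2^2$ by $\gamma\sum_i\|\Gamma_iv\|_2^2\le\gamma\|\Gamma\|_{\rm op}^2$, and likewise on the left. The divergence is thus at most $\gamma r\,\mathbb E\|\Gamma\|_{\rm op}^2/\nu^2$. Pinsker's inequality completes the proof. ∎

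## Appendix E. Proof of Theorem 4.3

We first treat (i) and (ii). All estimates are uniform in $50\le d\le\ln T$. Let $W=\lceil T^{2/5}\rceil$ in case (i) and $W=\lceil T^{1/4}\rceil$ in case (ii). Put

$$n=20d^2W,\qquad\nu=1/T,\qquad\beta=\kappa/\sqrt n,\qquad\Lambda=3\ln T.$$

**Observations.** Let $\Theta=[d]\times\{\pm1\}$. In state $(i,\sigma)$, let $O_t\sim\mathcal N(\sigma e_i/\sqrt T,I_d)$. With $S=T^{-1/2}\sum_{t\le T}O_t$, the posterior is $\pi_T(i,\sigma)\propto e^{\sigma S_i}$.

**Cells.** Put

$$R=1+\sqrt{2\ln(40d)},\qquad J=\big\lceil2R\,T^{5/d}\sqrt{T/W}\,\big\rceil,\qquad h=2R/J.$$

Then $h$ lies between $\frac12T^{-5/d}\sqrt{W/T}$ and $T^{-5/d}\sqrt{W/T}$. Divide $[-R,R]^d$ into $J^d$ cubes of side $h$. Let $j^*$ be the cube containing $S$, or $\bot$ if there is none.

Given $\theta$ and the first $T-W$ observations, $S$ is Gaussian with covariance $(W/T)I_d$. So for every cell $j$,

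$$\Pr(j^*=j\mid O_1,\dots,O_{T-W})\le\big(h\sqrt{T/W}\big)^d\le T^{-5}.\tag{7}$$

Call $S$ *central* if it lies in $[-R,R]^d$ at distance at least $\mu=h/(80d)$ from every grid hyperplane. Given $\theta$, each $S_i$ is normal with variance 1 and mean in $[-1,1]$. It leaves $[-R,R]$ with probability at most $1/(20d)$. Its density is unimodal and at most 1, so it lies within $\mu$ of the grid with probability at most $2\mu(1/h+1)\le1/(20d)$. Hence $S$ is central with probability at least $0.9$.

**Bets.** For an interior grid hyperplane $\ell=\{S_i=t\}$, define $f_\ell(i,\sigma)=(\sigma-\tanh t)/2$, and let $f_\ell$ vanish on the other states. Its posterior mean is

$$\bar f_\ell=\frac{\cosh S_i}{\sum_{i'}\cosh S_{i'}}\cdot\frac{\tanh S_i-\tanh t}2.$$

Let $s_\ell(j)=1$ if cell $j$ lies above $\ell$, and $s_\ell(j)=-1$ otherwise. If $S$ is central, then for every $\ell$,

$$s_\ell(j^*)\bar f_\ell\ge\rho_0:=\frac{\mu}{2d\cosh^3R}.$$

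We define a reward $B_\theta(j,c)\in[-1,1]$ for player 1 when she names cell $j$ and player 2 makes a challenge $c$.

- In case (i) there is only one challenge, and $B_\theta(j,c)=(dJ)^{-1}\sum_\ell s_\ell(j)f_\ell(\theta)$. This is a scoring rule made of threshold bets, as in [17].
- In case (ii) a challenge is a pair $c=(\ell,s)$ with $s=\pm1$, and $B_\theta(j,c)=s\,f_\ell(\theta)\,\mathbf 1[s_\ell(j)=s]$.

For a distribution $m$ on cells, let $b(m)=\min_c\sum_{j,\theta}m_j\pi_T(\theta)B_\theta(j,c)$. Let $m^*$ be the point mass at $j^*$. For central $S$, we claim that

$$b(m^*)-b(m)\ge\rho\,(1-m_{j^*}),\tag{8}$$

where $\rho=\rho_0/(dJ)$ in case (i) and $\rho=\rho_0/(2d)$ in case (ii).

In case (i), cell $j^*$ takes the favorable side of every bet, and any other cell takes the unfavorable side of at least one. In case (ii), $b(m^*)\ge0$. The other cells are covered by at most $2d$ grid half-spaces that exclude $j^*$. One of them has mass at least $(1-m_{j^*})/(2d)$, and challenging it gives $b(m)\le-\rho(1-m_{j^*})$. This proves (8).

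Since $R\cosh^3R=O(d)$, we have $\rho=\Omega(h^2/d^4)$ in case (i) and $\rho=\Omega(h/d^4)$ in case (ii).

**The game.** Draw $M=\Gamma+\nu\Xi$ as in Lemma 4.2, with one block per cell. Player 1's actions are $(j,a,\epsilon)$ and player 2's are $(c,j',a',\epsilon')$, where $j,j'$ are cells, $a,a'\in[n]$ and $\epsilon,\epsilon'=\pm1$. For large $T$, each player has at most $T^{2d}$ actions. The *raw payoff* to player 1 is

$$B_\theta(j,c)+\epsilon'\Big(\epsilon\,M_{(j',a'),(j,a)}-\beta\,\mathbf 1[j'=j,\ a'=1]\Big).$$

The payoff is $1/2$ plus the raw payoff divided by $8\Lambda$.

The matrices $\Gamma$ and $\Xi$ have at most $T^{3d}$ random entries. So the event $\mathcal E$ that all entries are at most $\Lambda$ in absolute value has probability $1-o(1)$. For the same reason, $\mathbb E\|\Gamma\|_{\rm op}^2=O(n^2\ln^2T)$. On $\mathcal E$, payoffs lie in $[0,1]$. We extend the algorithm arbitrarily to transcripts that no valid game produces.

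For a mixed strategy $x$ of player 1, let $m_j$ be its mass on cell $j$, and let $z_{j,a}=x(j,a,+)-x(j,a,-)$. Then $\|z\|_1\le1$. Against a best response, $x$ earns the raw payoff

$$g(x)=b(m)-\|Mz-\beta\,m\otimes e_1\|_\infty.$$

This also holds in case (i), where player 2 knows $\theta$, because the only term she controls does not depend on $\theta$.

**The selected block stays unsolved.** A two-sided query to any $A_\theta$ can be answered with one two-sided query to $M$. An iteration therefore uses at most $4d^2$ such queries, and the last $W$ iterations use at most $n/5$.

Let $x$ be the algorithm's output for player 1. Put $\hat z=z_{j^*}/(\beta m_{j^*})$, or $\hat z=0$ if this is undefined. Apply Lemma 4.2, where $\xi_1$ consists of the seed and the first $T-W$ observations, and $\xi_2$ of the remaining observations. We may take $r=4d^2T$ and, by (7), $\gamma=T^{-5}$. The probability that $j^*\neq\bot$ and $\hat z$ solves $G_{j^*}$ is at most

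$$11\kappa+O(dn\ln T/T)=0.11+o(1).$$

By (6) and a union bound, the following all hold with probability at least $1/2$:

- $\mathcal E$ occurs and $S$ is central;
- $\|G_{j^*}^{-1}e_1\|_2\le1/\kappa$;
- $\hat z$ does not solve $G_{j^*}$.

**The loss on this event.** The vector $\beta G_{j^*}^{-1}e_1$ has $\ell_1$ norm at most 1. It is therefore the vector $z$ of some strategy $x^*$ supported on cell $j^*$, with any leftover mass split equally between the two signs. This strategy has $g(x^*)\ge b(m^*)-\nu\Lambda$. By (8),

$$g(x^*)-g(x)\ge\rho(1-m_{j^*})+\|G_{j^*}z_{j^*}-\beta m_{j^*}e_1\|_\infty-2\nu\Lambda.$$

If $m_{j^*}<1/2$, the first term is at least $\rho/2$. Otherwise, the second term is at least $(\beta/2)(\kappa/n)$, because $\hat z$ does not solve $G_{j^*}$. The exploitability is at least the value minus what $x$ guarantees. Hence

$$\operatorname{expl}(x,y;\pi_T)\ge\frac{\frac12\min\{\rho,\ \kappa^2n^{-3/2}\}-2\nu\Lambda}{8\Lambda}.$$

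The minimum is $\Omega(T^{-3/5-10/d}/d^4)$ in case (i) and $\Omega(T^{-3/8-5/d}/d^4)$ in case (ii). Since $d\ge50$, both are of larger order than $\nu\Lambda=3\ln T/T$. So $\mathbb E[\operatorname{expl}\cdot\mathbf 1_{\mathcal E}]$ is at least the claimed bound. Some realization of $(\Gamma,\Xi)$ in $\mathcal E$ therefore gives a valid game with at least that error.

**Case (iii).** Identify the states of case (ii) with $\mathbb Z_{2d}$. In state $(\theta_1,\theta_2)$, use the payoffs and observations of state $\theta_1+\theta_2$. Under the posterior, each $\theta_i$ is uniform and independent of the sum.

Suppose one player ignores her type. The expected payoff is then that of case (ii), with the other player's strategy replaced by its average over types. So $x^*$ still guarantees $g(x^*)$, while a strategy of player 1 with average $\bar x$ guarantees at most $g(\bar x)$. An iteration now uses $4d^2$ queries to $M$, which we allowed above. The proof of case (ii), applied to $\bar x$, gives the result. ∎
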